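# CRITICAL POINT THEORY WITH THE STRONG SLOPE FOR SEMICONVEX FUNCTIONS ON METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a lower semicontinuous function on a complete metric space, semiconvex along some geodesic between any two points of its domain. We prove a noncritical interval theorem for the strong slope of $f$, using Ekeland's variational principle in place of deformations. Across an interval of levels near which the slope is bounded away from zero, the path components of the sublevel sets do not change, and their relative uniform integral cohomology vanishes in degrees at most two. For compact sublevel sets, the same holds for Čech cohomology. An example on a non-locally compact space shows that the theorem fails in degree three. We deduce a mountain pass theorem and a two-dimensional linking theorem. We also obtain the homotopical stability of local and global minimum points, for families with a common semiconvexity constant satisfying Palais-Smale type conditions. The global result corrects a statement of Corvellec and Motreanu.

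**Key words:** *strong slope, geodesic semiconvexity, variational principle, linking, stability of minima*

**Mathematics Subject Classification:** *58E05, 58E30, 49J52, 53C23*

## 1 Introduction

According to Bobylev's deformation principle (see [11]), a minimum point of a smooth function remains a minimum point along a homotopy in which it stays uniformly isolated as a critical point. Ioffe and Schwartzman [16] extended this principle to continuous functions on complete metric spaces; see also Corvellec and Hantoute [6]. These works rely on the critical point theory of [5, 9, 16], in which a point is regular when the function can be decreased near it by a continuous deformation. The corresponding quantity is the *weak slope*. Corvellec and Motreanu [7] proposed to treat global minima by means of Ekeland's principle [10] alone. This has two advantages: it allows lower semicontinuous functions, and it involves only the *strong slope* of [8], which is larger and easier to estimate.

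For arbitrary functions this program cannot succeed. It is observed in [7, Remark 3.3] that the mountain pass argument fails for the strong slope, and the stability theorem [7, Theorem 4.1] is itself false as stated (see Remark 5.6). One is thus led to ask how much of critical point theory the strong slope supports in its usual setting, that of the geodesically semiconvex functions of [1]. The available results need additional structure. If the geodesics can be chosen continuously, one may return to the weak slope through the epigraph method of [9]. This is how Gvalani and Schlichting [15] obtained a mountain pass theorem in the Wasserstein space over a Riemannian manifold. If the function generates a gradient flow satisfying an evolution variational inequality [1, 20], the flow provides the deformations. Neither tool is available in general.

In this paper we assume only completeness, lower semicontinuity and semiconvexity. Our main result is that the strong slope then controls the cohomology of sublevel sets *up to degree two, and no further*. Suppose that the slope is bounded away from zero at the levels close to $[a,b]$. We show that the sublevel sets at $a$ and $b$ have the same path components, and that the uniform integral cohomology of the pair vanishes in degrees $0$, $1$ and $2$ (Theorem 3.1). When the sublevel sets are compact, so does its Čech cohomology. On the other hand, the group of degree $3$ can be nonzero for a Lipschitz function which is affine along geodesics and has slope $1$ everywhere (Theorem 4.1). The space in this example is not locally compact, and we do not know whether there is a compact one.

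Degree two is the delicate case, since semiconvexity is a condition on pairs of points and gives no way of filling a triangle. We run a short loop many times, and lower the resulting long loop by a discrete version of Birkhoff's curve shortening. Iterating a loop is the device behind the stable norm in homology. The counterexample draws on bounded cohomology [14], and its underlying space is an $\ell^1$ analogue of the quotient of a Hilbert sphere used in [4].

Section 2 contains the lemmas on semiconvex functions. The noncritical interval theorem and its minimax consequences are in Section 3, and the counterexample is in Section 4. In Section 5 we carry out the program of [7] for semiconvex functions, for local as well as global minimum points.

## 2 Ekeland's Principle and Semiconvex Functions

Throughout, $(X,d)$ is a complete metric space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. We write $B_r(x)$ for the open ball, and
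$$X_s:=[f\le s]:=\{x\in X:\ f(x)\le s\},$$
with similar notation for other inequalities. The *strong slope* at $x\in\operatorname{dom}f$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}.$$
It is $0$ at isolated points and $+\infty$ outside $\operatorname{dom}f$. A sequence $(x_h)$ is a *Palais-Smale sequence at level* $c\in\mathbb R$ if $f(x_h)\to c$ and $|\nabla f|(x_h)\to0$.

We use Ekeland's principle [10] in the following form. If $g$ is lower semicontinuous and bounded below on a complete metric space, $x\in\operatorname{dom}g$ and $\sigma>0$, there is $y$ with
$$g(y)+\sigma d(x,y)\le g(x),\qquad |\nabla g|(y)\le\sigma .$$
The next lemma is well known, see [3].

**Lemma 2.1.** *Let $\sigma>0$ and $s<f(x)<+\infty$. Assume that $|\nabla f|(y)>\sigma$ whenever $s<f(y)\le f(x)$ and $\sigma d(x,y)\le f(x)-s$. Then there is $x'\in X_s$ with $\sigma d(x,x')\le f(x)-s$.*

*Proof.* Apply Ekeland's principle to $g:=(f-s)^+$. If the resulting point $y$ had $f(y)>s$, then $g=f-s$ near $y$, so that $|\nabla f|(y)\le\sigma$, contrary to the assumption. □

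Let $\kappa\ge0$. We say that $f$ is *$\kappa$-semiconvex* if any $x,y\in\operatorname{dom}f$ are joined by at least one minimizing geodesic $\gamma:[0,1]\to X$, of constant speed, such that
$$f(\gamma(\theta))\le(1-\theta)f(x)+\theta f(y)+\kappa\,\theta(1-\theta)\,d(x,y)^2,\qquad\theta\in[0,1].\tag{2.1}$$
This is $(-2\kappa)$-convexity in the terminology of [1]. *In the rest of this section and in Section 3, $f$ is $\kappa$-semiconvex.* Letting $\theta\to0$ in (2.1) gives
$$f(x)-f(y)\le|\nabla f|(x)\,d(x,y)+\kappa\,d(x,y)^2\qquad(x,y\in\operatorname{dom}f,\ x\neq y).\tag{2.2}$$
It follows that a cluster point $x$ of a Palais-Smale sequence at level $c$ satisfies $f(x)=c$ and $|\nabla f|(x)=0$.

The basic assumption will be that, for some reals $a<b<b'$ and $\sigma>0$,
$$|\nabla f|>\sigma\quad\text{on }[a<f<b'].\tag{2.3}$$
Whenever it holds, we fix $\rho>0$ with $3\kappa\rho\le\sigma$ and $\kappa\rho^2<b'-b$. By Lemma 2.1,
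$$\text{if } s\in[a,b] \text{ and } f(x)<b', \text{ there is } x'\in X_s \text{ with } \sigma d(x,x')\le(f(x)-s)^+.\tag{2.4}$$

**Lemma 2.2.** *Assume (2.3), and let $s\in[a,b]$. Any $x,y\in X_s$ with $d(x,y)\le\rho$ are joined by a path in $X_s$ of length at most $2d(x,y)$.*

*Proof.* Set $d_0:=d(x,y)$. At the midpoint of a geodesic satisfying (2.1) we have $f\le s+\kappa d_0^2/4<b'$. By (2.4), there is a point of $X_s$ whose distances to $x$ and $y$ are at most
$$\frac{d_0}2\Big(1+\frac{\kappa d_0}{2\sigma}\Big)\le\frac34d_0 .$$
Repeating this construction, we define a map from the dyadic numbers of $[0,1]$ to $X_s$. Let $d_k$ be the largest distance between consecutive points of generation $k$. Then $d_k\le(3/4)^kd_0$, and
$$2^kd_k\le d_0\prod_{j<k}\Big(1+\frac{\kappa d_j}{2\sigma}\Big)\le d_0\,e^{2\kappa d_0/\sigma}\le2d_0 .$$
The map is therefore $2d_0$-Lipschitz. It extends to $[0,1]$, since $X_s$ is complete. □

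An *$\eta$-chain in $X_s$* is a finite sequence $(x_0,\dots,x_n)$ in which consecutive points are joined by a path in $X_s$ of length less than $\eta$. A *move* replaces one point $x_i$, $0<i<n$, by another point, in such a way that the result is again an $\eta$-chain in $X_s$. The next lemma lowers a chain without ever leaving $X_s$, even when $\kappa>0$.

**Lemma 2.3.** *Let $s\in\mathbb R$, $n\ge2$ and $\eta,\varepsilon>0$. Every $\eta$-chain $(x_0,\dots,x_n)$ in $X_s$ can be transformed by finitely many moves into one satisfying*
$$f(x_i)<\max\{f(x_0),f(x_n)\}+\kappa n^2\eta^2+\varepsilon\qquad\text{for every }i.$$

*Proof.* We first show that, for each $0<i<n$, some move replaces $x_i$ by a point $m$ with
$$f(m)\le\tfrac12\big(f(x_{i-1})+f(x_{i+1})\big)+4\kappa\eta^2 .\tag{2.5}$$
Set $D:=d(x_{i-1},x_{i+1})<2\eta$. If one of $f(x_{i-1})$, $f(x_{i+1})$ is at most $s-\kappa D^2$, a geodesic between these points satisfying (2.1) lies in $X_s$, and we take its midpoint. Otherwise the right-hand side of (2.5) exceeds $s$, and $m:=x_i$ will do.

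Now set
$$e_i:=f(x_i)-\max\{f(x_0),f(x_n)\}-4\kappa\eta^2\,i(n-i).$$
Then $e_0,e_n\le0$, and (2.5) says that the new value of $e_i$ is at most $\frac12(e_{i-1}+e_{i+1})$. Choose $A\ge0$ with $e_i\le A\sin(\pi i/n)$ for all $i$. After performing the move for $i=1,\dots,n-1$ in turn, the same inequalities hold with $A$ replaced by $A\cos(\pi/n)$. After sufficiently many rounds, $e_i<\varepsilon$ for all $i$. Since $4i(n-i)\le n^2$, the conclusion follows. □

## 3 A Noncritical Interval Theorem for the Strong Slope

Let $Y$ be a metric space, $A\subset Y$ and $\varepsilon>0$. We denote by $C^q_\varepsilon(Y,A)$ the group of bounded, alternating, integer-valued functions on the $(q+1)$-tuples of points of $Y$ of diameter less than $\varepsilon$, which vanish on tuples of points of $A$. We omit $A$ when it is empty. With the coboundary
$$\delta c(y_0,\dots,y_{q+1}):=\sum_i(-1)^ic(y_0,\dots,\widehat{y_i},\dots,y_{q+1}),$$
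these groups form a complex. The *uniform cohomology* $H^q_u(Y,A)$ is the direct limit of its cohomology as $\varepsilon\to0$.

This is the Alexander-Spanier construction [22, Chapter 6], restricted to bounded cochains and uniform covers. It is functorial for uniformly continuous maps. A class is evaluated on a singular relative cycle by subdividing the cycle and applying a cocycle to the vertices of the small simplices.

For a compact pair, the natural map from $H^q_u(Y,A)$ to the Čech cohomology $\check H^q(Y,A;\mathbb Z)$ is onto. Indeed, a Čech class comes from the nerve of a finite open cover. Assigning to each $y$ a member of the cover containing $B_\varepsilon(y)$, where $\varepsilon$ is a Lebesgue number, turns it into a cocycle in $C^q_\varepsilon(Y,A)$.

**Theorem 3.1.** *Let $(X,d)$ be a complete metric space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and $\kappa$-semiconvex, and let $a<b<b'$. Assume that*
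$$\inf_{[a<f<b']}|\nabla f|>0 .$$
*Then:*

(a) *the inclusion $X_a\subset X_b$ induces a bijection of path components;*

(b) *$H^q_u(X_b,X_a)=0$ for $q=0,1,2$.*

*In particular, if $X_b$ is compact, then $\check H^q(X_b,X_a;\mathbb Z)=0$ for $q\le2$.*

*Proof.* Choose $\sigma$ and $\rho$ as in Section 2.

(a) It suffices to consider levels $s<s'$ in $[a,b]$ with $s'-s\le\sigma\rho/3$. By (2.4) and Lemma 2.2, every point of $X_{s'}$ is joined in $X_{s'}$ to a point of $X_s$.

Suppose that two points of $X_s$ are joined by a path in $X_{s'}$. Take finitely many points along this path, including its ends, with consecutive distances less than $\rho/3$. Move each of them to $X_s$ by (2.4); the ends stay fixed. Consecutive points are now within distance $\rho$, so Lemma 2.2 joins them in $X_s$.

(b) Let $c\in C^q_{\varepsilon_0}(X_b,X_a)$ be a cocycle. If $q=0$, then $c$ is constant on path components, and $c=0$ by (a). Assume that $q\in\{1,2\}$.

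For $s\in[a,b]$ and $0<\varepsilon\le\varepsilon_0$, a *primitive on $X_s$ of scale $\varepsilon$* is a cochain $u\in C^{q-1}_\varepsilon(X_s)$ with $\delta u=c$ on the tuples of $X_s$ of diameter less than $\varepsilon$. A primitive on $X_{s'}$, $s'\ge s$, *extends* $u$ if it agrees with $u$ on all tuples of $X_s$ of diameter less than some positive number. The zero cochain is a primitive on $X_a$ of scale $\varepsilon_0$, and we have to extend it to $X_b$.

*Step 1: raising the level.* Let $u$ be a primitive on $X_s$ of scale $\varepsilon$, and let $s\le s'\le\min\{b,s+\sigma\varepsilon/3\}$. We show that $u$ extends to a primitive on $X_{s'}$ of scale $\varepsilon/3$.

By (2.4), there is a map $\pi:X_{s'}\to X_s$, equal to the identity on $X_s$, with $d(x,\pi x)\le\varepsilon/3$. It need not be continuous. Set
$$\begin{aligned}u'(x)&:=u(\pi x)-c(x,\pi x)&&\text{if }q=1,\\ u'(x,y)&:=u(\pi x,\pi y)+c(x,y,\pi y)-c(x,\pi x,\pi y)&&\text{if }q=2 .\end{aligned}$$
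This is the usual prism construction. From $\delta c=0$ and $\delta u=c$ we get $\delta u'=c$ on tuples of diameter less than $\varepsilon/3$. The cochain $u'$ is bounded and agrees with $u$ on $X_s$. When $q=2$ it is alternating, as one sees by applying $\delta u'=c$ to $(x,x,x)$ and $(x,y,x)$.

The remaining task is to recover the scale lost in this step.

*Step 2: the case $q=1$.* Let $u$ be a primitive on $X_s$, and let $x,y\in X_s$ satisfy $d(x,y)<\varepsilon_1:=\min\{\rho,\varepsilon_0/2\}$. Join them by a path in $X_s$ of length less than $\varepsilon_0$, and take a fine subdivision $(x_i)$ of it. Then
$$c(x,y)=\sum_ic(x_i,x_{i+1})=u(y)-u(x).$$
So every primitive has scale $\varepsilon_1$, and finitely many applications of Step 1 reach the level $b$. From now on, $q=2$.

*Step 3: periods of short loops.* Let $u$ be a primitive on $X_s$ of scale $\varepsilon$, and let $p\in X_b$. On $X_s\cap B_{\varepsilon_0/2}(p)$, the cochain
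$$v_p(x,y):=u(x,y)-c(p,x,y)$$
satisfies $\delta v_p=0$ on triples of diameter less than $\varepsilon$. For a path $\gamma$ in this set, put
$$I_p(\gamma):=\sum_iv_p(x_i,x_{i+1})\in\mathbb Z,$$
where the points $x_i$ divide $\gamma$ into arcs of diameter less than $\varepsilon$. This number does not depend on the subdivision, and is unchanged when $u$ is replaced by an extension. It is additive in $\gamma$ and changes sign with the orientation. Since $u$ and $c$ are bounded, $|I_p(\gamma)|$ is bounded in terms of the length of $\gamma$, uniformly in $p$.

Fix $r>0$, independent of the level, such that
$$30r\le\varepsilon_0,\qquad2r\le\rho,\qquad100\kappa r<\sigma,$$
and set $t:=\sigma r$. Let $s_0\in[a+t,b]$, and let $u_0$ be a primitive on $X_{s_0}$. Choose an integer $N\ge1$ such that, for $u_0$,
$$|I_p(\beta)|<N\tag{3.1}$$
for all $p\in X_b$ and all loops $\beta$ in $X_{s_0}\cap B_{15r}(p)$ of length at most $20r$.

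*Claim. Let $s_0\le s\le\min\{b,s_0+t\}$, and let $u$ be a primitive on $X_s$ extending $u_0$. Then $I_x(\gamma)=0$ for every loop $\gamma$ in $X_s$, based at $x$, of length at most $r/N$.*

By (2.4), there is $x'\in X_{s_0-t}$ with $d(x,x')\le2r$. By Lemma 2.2, there is a path $\alpha$ in $X_s$ from $x'$ to $x$, of length at most $4r$. Consider the loop that follows $\alpha$, runs $N$ times around $\gamma$, and returns along $\alpha$. Its length is at most $9r$, and the value of $I_x$ on it is $NI_x(\gamma)$.

Take $n\ge 2$ so large that $\eta:=10r/n$ satisfies $\eta\le\rho$ and $2\eta<\varepsilon$, where $\varepsilon$ is the scale of $u$. Dividing the loop into $n$ arcs of equal length gives an $\eta$-chain in $X_s$ with $x_0=x_n=x'$. Every chain obtained from it by moves lies within distance $n\eta=10r$ of $x'$, hence in $B_{15r}(x)$. A move does not change $\sum_iv_x(x_i,x_{i+1})$, because the two terms it affects add up to $v_x(x_{i-1},x_{i+1})$ both before and after the move.

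Since $\kappa n^2\eta^2=100\kappa r^2<t$, Lemma 2.3 transforms the chain into one whose points all lie in $X_{s_0}$. Join consecutive points in $X_{s_0}$ by Lemma 2.2. We obtain a loop $\beta$ in $X_{s_0}$, based at $x'$, of length at most $20r$, and therefore contained in $B_{15r}(x)$. Each of its $n$ arcs has diameter less than $\varepsilon$, so that
$$I_x(\beta)=NI_x(\gamma).$$
As $I_x(\gamma)$ is an integer, (3.1) proves the claim.

*Step 4: recovering the scale.* In the situation of the claim, set $\varepsilon_*:=r/(6N)$. For $x,y\in X_s$ with $d(x,y)<\varepsilon_*$, define
$$u^*(x,y):=I_x(\gamma_{xy}),$$
where $\gamma_{xy}$ is a path from $x$ to $y$ in $X_s$, of length less than $2\varepsilon_*$. Such a path exists by Lemma 2.2, and the claim shows that its choice is irrelevant. The cochain $u^*$ is bounded. If moreover $d(x,y)<\varepsilon/2$, we may take $\gamma_{xy}$ of length less than $\varepsilon$, and then $u^*(x,y)=u(x,y)$.

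Let $(x,y,z)$ have diameter less than $\varepsilon_*$. The identity $\delta c=0$ gives
$$c(x,w,w')-c(y,w,w')=c(x,y,w')-c(x,y,w).$$
Summing along $\gamma_{yz}$, we get $I_y(\gamma_{yz})=I_x(\gamma_{yz})+c(x,y,z)$. Hence
$$\delta u^*(x,y,z)=I_x(\gamma_{xy})+I_x(\gamma_{yz})-I_x(\gamma_{xz})+c(x,y,z)=c(x,y,z),$$
by the claim. As in Step 1, $u^*$ is then alternating. It is thus a primitive on $X_s$ of scale $\varepsilon_*$ extending $u$.

*Step 5: conclusion.* The number $\varepsilon_*$ depends on $u_0$, but not on $s$ or $u$. Applying Steps 4 and 1 alternately, we raise the level by $\sigma\varepsilon_*/3$ each time. After finitely many steps, $u_0$ is extended to the level $\min\{b,s_0+t\}$.

Now Step 1 extends the zero primitive on $X_a$ to the level $\min\{b,a+t\}$. Since $t$ is fixed, finitely many repetitions of the preceding argument reach the level $b$. The resulting primitive vanishes on all sufficiently small pairs in $X_a$, so the class of $c$ is zero. □

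We first deduce the Mountain pass theorem.

**Corollary 3.2.** *Let $x_0,x_1\in\operatorname{dom}f$, and set*
$$c:=\inf_\gamma\ \sup_{[0,1]}\,(f\circ\gamma),$$
*where $\gamma$ ranges over the paths from $x_0$ to $x_1$. If $c>\max\{f(x_0),f(x_1)\}$, then $f$ has a Palais-Smale sequence at level $c$.*

*Proof.* By (2.1), $c$ is finite. If there is no such sequence, Theorem 3.1 applies with $\max\{f(x_0),f(x_1)\}<a<c<b$. The two points are joined in $X_b$ but not in $X_a$, which contradicts (a). □

Part (b) gives a two-dimensional linking theorem. Let $D$ be the closed unit disc.

**Corollary 3.3.** *Let $\Phi:X\to\mathbb R^2$ be uniformly continuous, and let $\varphi:D\to X$ be continuous with $b:=\sup_D(f\circ\varphi)<+\infty$. Assume that, for some $r>0$,*
$$\sup_{\partial D}\,(f\circ\varphi)<\beta:=\inf_{[|\Phi|\le r]}f,$$
*and that $\Phi\circ\varphi|_{\partial D}$ has nonzero winding number about the origin. Then $f$ has a Palais-Smale sequence at some level in $[\beta,b]$.*

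*Proof.* The map $\Phi\circ\varphi$ has a zero, so $\beta\le b$. If the conclusion fails, the compactness of $[\beta,b]$ shows that Theorem 3.1 applies for some $a$ with $\sup_{\partial D}(f\circ\varphi)<a<\beta$.

Compose $\Phi$ with the collapse of $\{|w|\ge r\}$ to a point. This gives a uniformly continuous map $(X_b,X_a)\to(S^2,*)$. The pull-back of a uniform class representing the generator of $\check H^2(S^2,*;\mathbb Z)$ takes a nonzero value on $\varphi$. This contradicts (b). □

For convex functions on Riemannian manifolds, the topology of the sublevel sets is described in [13]. In low degrees, no assumption on the metric is needed.

**Corollary 3.4.** *Assume that $\kappa=0$ and that the sublevel sets of $f$ are compact. Let $A$ be the set of minimum points of $f$. Then $\check H^q(X_b,A;\mathbb Z)=0$ for $q\le2$ and every $b>\min f$.*

*In particular, let $X$ be a closed connected surface, with any geodesic metric inducing its topology. Then every continuous $0$-semiconvex function $f:X\to\mathbb R$ is constant.*

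*Proof.* For $\min f<a<b$, (2.2) gives $|\nabla f|\ge(a-\min f)/\operatorname{diam}X_{b+1}$ on $[a<f<b+1]$. Apply Theorem 3.1, let $a\to\min f$, and use the continuity of Čech cohomology.

If $X$ is a closed surface and $A\ne X$, then $\check H^2(X,A;\mathbb Z)$ is the top cohomology with compact supports of the nonempty surface $X\setminus A$, which is not zero. □

**Remark 3.5.** (a) If the sublevel sets of $f$ are compact, Corollaries 3.2 and 3.3 yield a point $x$ at the level in question with $|\nabla f|(x)=0$.

(b) Let $M$ be a compact geodesic metric measure space satisfying the condition $CD(K,\infty)$ of [18, 23]. By definition, the entropy is semiconvex along some geodesics of the Wasserstein space $\mathcal P_2(M)$. Let $W$ be continuous on $M\times M$ and semiconvex along all pairs of geodesics, with a uniform constant. Then the free energy
$$\mu\mapsto\operatorname{Ent}(\mu)+\iint W\,d\mu\,d\mu$$
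is semiconvex and has compact sublevel sets, so that our results apply to it. This setting is not Riemannian, as that of [15] is, and the heat flow need not be contractive in non-Riemannian spaces [21].

## 4 A Counterexample in Degree Three

**Theorem 4.1.** *There are a complete metric space $X$ and a $1$-Lipschitz function $f:X\to\,]-\infty,0]$ such that:*

(a) *any two points of $X$ are joined by a minimizing geodesic along which $f$ is affine;*

(b) *$|\nabla f|(x)=1$ for every $x\in X$;*

(c) *some class in $H^3_u(X_0,X_{-1})$ takes a nonzero value on a singular relative cycle.*

Let $\Sigma=\mathbb H^2/G$ be a closed orientable hyperbolic surface of genus $k\ge2$. The group $G$ is torsion free. Two of its elements either lie in a common cyclic subgroup or freely generate a free group.

The group $G$ acts on the boundary circle $\mathbb R/\mathbb Z$ of $\mathbb H^2$, and each element has a fixed point there. Let $\tilde G$ be the group of all lifts of these homeomorphisms to $\mathbb R$, and let $\tau(\tilde g):=\lim_n\tilde g^n(0)/n$ be the translation number. We use the following classical facts, see [12, 19].

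- The function $\tau$ is integer-valued on $\tilde G$, invariant under conjugation, and additive on commuting elements.
- We have $|\tau(\tilde g\tilde h)-\tau(\tilde g)-\tau(\tilde h)|\le1$ for all $\tilde g,\tilde h\in\tilde G$.
- The class of the central extension $\mathbb Z\to\tilde G\to G$, which is the Euler class, takes the value $\pm(2k-2)$ on $[\Sigma]$.

Lifts of commuting elements of $G$ commute, since the preimage of a cyclic subgroup is abelian.

Let $\ell^1_+(G)$ be the cone of finite nonnegative measures on $G$, with the $\ell^1$ norm. The group $G$ acts on it isometrically by left translations.

**Lemma 4.2.** *Let $\mu\in\ell^1_+(G)$ with $\|\mu\|\ge1$. If $\|g\mu-\mu\|<1/4$ and $\|h\mu-\mu\|<1/4$, then $g$ and $h$ commute.*

*Proof.* Otherwise $g$ and $h$ freely generate a free group $F$. Identify each coset $Fw$ with $F$ by choosing a representative $w$. Let $S\subset G$ be the set of elements whose reduced word begins with $g^{\pm1}$, and let $T:=G\setminus S$. Then $gT$ and $g^{-1}T$ are disjoint subsets of $S$, while $hS$ and $h^{-1}S$ are disjoint subsets of $T$. Hence
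$$\mu(S)>2\mu(T)-\tfrac12,\qquad\mu(T)>2\mu(S)-\tfrac12 .$$
Adding these inequalities gives $\|\mu\|<1$, a contradiction. □

*Proof of Theorem 4.1.* Set
$$X:=\ell^1_+(G)/G,\qquad d(G\mu,G\nu):=\inf_{g\in G}\|\mu-g\nu\|,\qquad f(G\mu):=-\|\mu\| .$$
As $g$ leaves the finite subsets of $G$, the quantity $\|\mu-g\nu\|$ tends to its upper bound $\|\mu\|+\|\nu\|$. The infimum is therefore attained, and $d$ is a metric. It is complete, since a sequence with summable steps lifts to a Cauchy sequence.

The segment between two representatives realizing the distance projects onto a minimizing geodesic, along which $f$ is affine. The function $f$ is $1$-Lipschitz, and adding a point mass to $\mu$ shows that $|\nabla f|=1$. This proves (a) and (b). Note that $X_0=X$.

*A surface in $X_{-1}$.* Choose a continuous, compactly supported $\chi\ge0$ on $\mathbb H^2$ with $\sum_g\chi(g^{-1}w)=1$ for all $w$, and set $\mu^w(g):=\chi(g^{-1}w)$. The map $w\mapsto\mu^w$ is continuous and equivariant, so it induces a map $\varphi:\Sigma\to X_{-1}$. Contracting the measures to $0$ shows that $\varphi_*[\Sigma]$ is the boundary of a singular $3$-chain $Z$ in $X$.

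We have
$$\varepsilon_1:=\inf\{\|g\mu^w-\mu^w\|:\ w\in\mathbb H^2,\ g\ne e\}>0 .$$
Indeed, we may restrict $w$ to a compact fundamental domain. All but finitely many $g$ then give disjoint supports, and no $g\neq e$ fixes a finitely supported probability measure. Fix $0<\varepsilon<\min\{1/20,\varepsilon_1/2\}$.

*A cocycle on $X_{-1}$.* Choose a representative $\mu_y$ of each $y\in X_{-1}$. For $d(y,y')<\varepsilon$, choose $g_{yy'}\in G$ with
$$\|\mu_y-g_{yy'}\mu_{y'}\|<\varepsilon,\qquad g_{y'y}=g_{yy'}^{-1},\qquad g_{yy}=e .$$
Let $\tilde g_{yy'}$ be its lift with translation number zero. Given points $y_i$ at mutual distances less than $\varepsilon$, write $\tilde g_{ij}:=\tilde g_{y_iy_j}$ and $h_{ijl}:=\tilde g_{ij}\tilde g_{jl}\tilde g_{li}$, and define
$$\omega(y_0,y_1,y_2):=\tau(h_{012}).$$
The cochain $\omega$ is integer-valued and alternating, and $|\omega|\le2$. For four points we have
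$$h_{012}\,h_{023}=(\tilde g_{01}h_{123}\tilde g_{10})\,h_{013}.$$
The image in $G$ of each of the four factors moves $\mu_{y_0}$ by less than $5\varepsilon<1/4$. By Lemma 4.2, the factors commute. Applying $\tau$ gives
$$\tau(h_{012})+\tau(h_{023})=\tau(h_{123})+\tau(h_{013}),$$
that is, $\delta\omega=0$.

*The value of $\omega$ on the surface.* Take a triangulation of $\Sigma$ so fine that $\|\mu^w-\mu^{w'}\|<\varepsilon$ whenever $w$ and $w'$ lie in a common triangle of the lifted triangulation. Each vertex $v$ has a unique lift $w_v$ with $\mu^{w_v}=\mu_{\varphi(v)}$. For an edge $vv'$, let $\gamma_{vv'}\in G$ be such that the lift of this edge starting at $w_v$ ends at $\gamma_{vv'}w_{v'}$. Then
$$\|\mu_{\varphi(v)}-\gamma_{vv'}\mu_{\varphi(v')}\|<\varepsilon .$$
Since $2\varepsilon<\varepsilon_1$, it follows that $g_{\varphi(v)\varphi(v')}=\gamma_{vv'}$.

The $\gamma_{vv'}$ form the transition cocycle of the universal covering of $\Sigma$. On each triangle, $h_{012}$ is therefore an integer translation, and $\varphi^*\omega$ is the obstruction cocycle to lifting $(\gamma_{vv'})$ to $\tilde G$. It represents the Euler class, so that
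$$\langle\omega,\varphi_*[\Sigma]\rangle=\pm(2k-2)\ne0 .$$

Finally, extend $\omega$ by zero to a cochain $\bar\omega\in C^2_\varepsilon(X)$. Then $\delta\bar\omega$ is a cocycle in $C^3_\varepsilon(X,X_{-1})$, and
$$\langle\delta\bar\omega,Z\rangle=\langle\omega,\varphi_*[\Sigma]\rangle\ne0 .$$
This proves (c). □

**Remark 4.3.** (a) Radial dilation shows that the weak slope of $f$ equals $1$ away from the vertex $G0$. It must vanish at the vertex. Otherwise $X_{-1}$ would be a deformation retract of $X$ by [5, Theorem (2.15)], contrary to (c). Thus the two slopes can differ for a convex Lipschitz function, and Theorem 3.1 cannot be proved by identifying them.

(b) Perform the same construction with $G:=\mathbb Z$. The space $X$ is contractible, while $X_{-1}$ is the quotient of a convex set by a free and proper action of $\mathbb Z$. The singular group $H^2(X,X_{-1};\mathbb Z)$ is then nonzero. So, without compactness, uniform cohomology cannot be replaced by singular cohomology in Theorem 3.1 (b).

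## 5 Stability of Local and Global Minimum Points

We begin with two results on a single $\kappa$-semiconvex function $f$, and use the following observation, which is essentially [7, Lemma 2.3]. Suppose that $z\in\operatorname{dom}f$ minimizes $f$ on $B_{r_0}(z)$, and that every Palais-Smale sequence at level $f(z)$ in this ball converges to $z$. Then
$$\inf\{f(x):\ r\le d(x,z)\le r'\}>f(z)\qquad\text{for }0<r\le r'<r_0 .\tag{5.1}$$
Indeed, otherwise Ekeland's principle, applied to $\max\{f,f(z)\}$, gives such a sequence whose distance to this annulus tends to zero.

The first result is a counterpart of [7, Theorem 3.2] for the strong slope.

**Proposition 5.1.** *Let $z\in\operatorname{dom}f$ be a local minimum point of $f$. If every Palais-Smale sequence, at any level, converges to $z$, then $z$ is a global minimum point.*

*Proof.* Suppose that $f(x)<f(z)$. By (5.1), the mountain pass level $c$ between $z$ and $x$ exceeds $f(z)$. Corollary 3.2 gives a Palais-Smale sequence at level $c$. It converges to $z$, so that $c=f(z)$ by (2.2), a contradiction. □

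The second is a counterpart of the Potential well theorem of [16].

**Proposition 5.2.** *Let $z\in\operatorname{dom}f$ be a local minimum point of $f$, and let $R,\sigma_0>0$. Assume that*
$$\inf_{B_R(z)\setminus B_r(z)}|\nabla f|>0\ \text{ for every }0<r<R,\qquad|\nabla f|>\sigma_0\ \text{ on }B_R(z)\setminus B_{R/2}(z).$$
*If $0<R'\le R/2$ and $16\kappa R'^2\le\sigma_0R$, then $z$ minimizes $f$ on $B_{R'}(z)$.*

*Proof.* Suppose that $x\in B_{R'}(z)$ and $f(x)<f(z)$. By (5.1), there is $h>0$ such that $\sup f\ge f(z)+h$ on every path from $z$ to $x$. There is also $\sigma\in\,]0,\sigma_0]$ with
$$|\nabla f|>\sigma\quad\text{on }B_R(z)\cap[f>f(z)+h/2].$$
This follows from (2.2) near $z$, and from the assumption elsewhere. Choose $\Delta>0$ with $\Delta\le h/2$, $4\Delta/\sigma<R/8$ and $9\kappa\Delta\le2\sigma^2$, and set
$$s_j:=f(z)+\frac{\kappa R'^2}4-\frac{j\Delta}2,\qquad R_j:=\frac{3R}4+\frac{4j\Delta}{\sigma_0}.$$
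We show by induction that, for every $j$, there is a path from $z$ to $x$ in $X_{s_j}$ that stays within distance $R_j$ of $z$. This is absurd for large $j$. For $j=0$, take a geodesic satisfying (2.1).

Given such a path for $j$, we have $s_j\ge f(z)+h$. Hence $j\Delta\le\kappa R'^2/2$, and $R_j\le7R/8$. Take points along the path, including its ends, with consecutive distances at most $\Delta/\sigma_0$. Call such a point $y$ *outer* if $d(y,z)\ge5R/8$. By Lemma 2.1, we can move each outer point to $X_{s_j-\Delta}$ by a distance at most $\Delta/\sigma_0$, and each other point by a distance at most $\Delta/\sigma$. The ends already lie in this set and are not moved.

Join the new points by geodesics satisfying (2.1). These have length at most $3\Delta/\sigma$, so along them
$$f\le s_j-\Delta+\frac{9\kappa\Delta^2}{4\sigma^2}\le s_{j+1}.$$
A geodesic arising from two outer points stays within distance $R_j+4\Delta/\sigma_0=R_{j+1}$ of $z$. Any other stays within distance $5R/8+4\Delta/\sigma<3R/4$. This completes the induction. □

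From now on, $(f_\lambda)_{\lambda\in[0,1]}$ is a family of proper, lower semicontinuous functions on $X$, all $\kappa$-semiconvex with the same $\kappa$. Following [2], let
$$r_B(f):=\sup_{\varepsilon>0}\ \inf\{f(x):\ d(x,B)<\varepsilon\}$$
denote the uniform infimum of $f$ on $B$. We assume that, whenever $\lambda_h\to\lambda$:

(f.1) for every $x\in\operatorname{dom}f_\lambda$, there is a sequence $x_h\to x$ with $f_{\lambda_h}(x_h)\to f_\lambda(x)$;

(f.2) for every bounded set $B$, $\ \liminf_h\big(\inf_Bf_{\lambda_h}\big)\ge r_B(f_\lambda)$.

Both conditions hold if the family is continuous for $\Gamma$-convergence and $\bigcup_\lambda[f_\lambda\le b]$ is relatively compact for every $b\in\mathbb R$.

**Theorem 5.3.** *Let $\lambda\mapsto z_\lambda\in\operatorname{dom}f_\lambda$ be continuous, and let $R>0$. Assume that, for every $0<r<R$,*
$$\inf\{|\nabla f_\lambda|(x):\ \lambda\in[0,1],\ r\le d(x,z_\lambda)<R\}>0 .\tag{5.2}$$
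*If $z_0$ is a local minimum point of $f_0$, then $z_\lambda$ is a local minimum point of $f_\lambda$ for every $\lambda$.*

*Proof.* Let $\Lambda$ be the set of $\lambda$ for which the conclusion holds. By Proposition 5.2, there is $R'>0$ such that $z_\lambda$ minimizes $f_\lambda$ on $B_{R'}(z_\lambda)$ for all $\lambda\in\Lambda$.

Let $\lambda_h\to\lambda$ with $\lambda_h\in\Lambda$. For $x\in B_{R'}(z_\lambda)\cap\operatorname{dom}f_\lambda$, take $(x_h)$ as in (f.1). Applying (f.2) to small balls about $z_\lambda$, we get
$$f_\lambda(x)=\lim_hf_{\lambda_h}(x_h)\ge\liminf_hf_{\lambda_h}(z_{\lambda_h})\ge f_\lambda(z_\lambda).$$
So $\Lambda$ is closed.

The proof that $\Lambda$ is open follows the arguments of [6, 17]. Let $\lambda\in\Lambda$, $z:=z_\lambda$ and $0<4r<R'$. Let $B$ be the closed ball of radius $2r$ about $z$, and let $A:=B\setminus B_r(z)$. By (5.1), there is $m$ with $f_\lambda(z)<m<r_A(f_\lambda)$. By (f.1) and (f.2), for $\mu$ close to $\lambda$ we have
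$$-\infty<\inf_Bf_\mu<m<\inf_Af_\mu,\qquad d(z_\mu,z)<r .$$
Ekeland's principle on $B$ gives a minimizing sequence for $f_\mu|_B$ along which the slope of this restriction tends to zero. The sequence eventually lies in $B_r(z)$, so it is a Palais-Smale sequence for $f_\mu$. By (5.2), it converges to $z_\mu$. Hence $z_\mu$ minimizes $f_\mu$ on $B$, and $\mu\in\Lambda$. □

For global minima, no uniformity in $\lambda$ is needed in the condition on the slope.

**Theorem 5.4.** *Let $(C_\lambda)_{\lambda\in[0,1]}$ be subsets of $X$ such that:*

(c.1) *locally in $\lambda$, the sets $C_\lambda$ lie in a common ball;*

(c.2) *the function $\lambda\mapsto\inf_{C_\lambda}f_\lambda$ is real-valued and locally bounded;*

(c.3) *for every $\lambda$ and every $b\in\mathbb R$, $\ \inf_{[f_\lambda\le b]\setminus C_\lambda}|\nabla f_\lambda|>0$.*

*If $\inf_Xf_\lambda=\inf_{C_\lambda}f_\lambda$ for $\lambda=0$, then this equality holds for every $\lambda$.*

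*Proof.* Under (c.1)–(c.3), Lemmas 2.2 and 2.4 of [7] show that the equality holds exactly when $f_\lambda$ is bounded below, and that the sublevel sets of $f_\lambda$ are then bounded. Let $\Lambda$ be the set of these $\lambda$. As in [7], it is closed. Indeed, if $\lambda_h\to\lambda$ with $\lambda_h\in\Lambda$, then (c.2) gives a common lower bound for the $f_{\lambda_h}$ for large $h$, and (f.1) transfers it to $f_\lambda$.

Let $\lambda\in\Lambda$. Choose $p\in X$, $R>0$ and $m\in\mathbb R$ such that, for $\mu$ close to $\lambda$, we have $C_\mu\subset B_R(p)$ and $f_\mu(y_\mu)<m$ for some $y_\mu\in C_\mu$. Set $M:=m+2R+4\kappa R^2$. By (2.2),
$$|\nabla f_\mu|\ge1\quad\text{on }C_\mu\cap[f_\mu\ge M].$$
Together with (c.3), this shows that $f_\mu$ has no Palais-Smale sequence at any level above $M$.

Take $R_1>R+1$ with $[f_\lambda\le M+1]\subset B_{R_1-1}(p)$, and let $S:=\{x:\ d(x,p)=R_1\}$. By (f.2), for $\mu$ close to $\lambda$,
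$$\inf_Sf_\mu>M,\qquad\inf_{B_{R_1}(p)}f_\mu>-\infty .$$
Suppose that $f_\mu(x)<m$ for some $x\notin B_{R_1}(p)$. Every path from $y_\mu$ to $x$ meets $S$, so Corollary 3.2 gives a Palais-Smale sequence at a level above $M$, a contradiction. Thus $f_\mu$ is bounded below, and $\Lambda$ is open. □

**Remark 5.5.** The convergence $x_h\to x$ in (f.1) is not used in the proof of Theorem 5.4. Without it, (f.1) and (f.2) follow from the continuity assumptions of [7].

**Remark 5.6.** Theorem 4.1 of [7] asserts the conclusion of Theorem 5.4 without semiconvexity. This is not true. On $X:=\mathbb R$, let
$$f_0(x):=|x|,\qquad f_\lambda(x):=\min\{|x|,\ 2/\lambda-|x|\}\quad(\lambda>0),\qquad C_\lambda:=\{0\}.$$
The family is continuous for uniform convergence on bounded sets, and $|\nabla f_\lambda|(x)=1$ for every $x\ne0$. All the assumptions of that theorem hold, yet $f_\lambda$ is unbounded below for every $\lambda>0$. In the proof of openness given in [7], the required inequality at a point $x$ is obtained only in a neighborhood of $\lambda$ that depends on $x$. Corollary 3.2 is what removes this dependence.

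## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel, 2008.

[2] D. Aussel, J.-N. Corvellec, and M. Lassonde, Nonsmooth constrained optimization and multidirectional mean value inequalities, *SIAM J. Optim.* 9 (1999) 690–706.

[3] D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* 10 (2004) 409–425.

[4] G. Besson, G. Courtois, and S. Gallot, Volume et entropie minimale des espaces localement symétriques, *Invent. Math.* 103 (1991) 417–445.

[5] J.-N. Corvellec, M. Degiovanni, and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, *Topol. Methods Nonlinear Anal.* 1 (1993) 151–171.

[6] J.-N. Corvellec and A. Hantoute, Homotopical stability of isolated critical points of continuous functionals, *Set-Valued Anal.* 10 (2002) 143–164.

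[7] J.-N. Corvellec and V. V. Motreanu, Stability of global minimum points of lower semicontinuous functions, *Pac. J. Optim.* 5 (2009) 75–86.

[8] E. De Giorgi, A. Marino, and M. Tosques, Problemi di evoluzione in spazi metrici e curve di massima pendenza, *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* 68 (1980) 180–187.

[9] M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, *Ann. Mat. Pura Appl.* 167 (1994) 73–100.

[10] I. Ekeland, Nonconvex minimization problems, *Bull. Amer. Math. Soc.* (New Series) 1 (1979) 443–474.

[11] S. V. Emelyanov, S. K. Korovin, N. A. Bobylev, and A. V. Bulatov, *Homotopy of Extremal Problems: Theory and Applications*, de Gruyter, Berlin, 2007.

[12] É. Ghys, Groups acting on the circle, *Enseign. Math.* 47 (2001) 329–407.

[13] R. E. Greene and K. Shiohama, Convex functions on complete noncompact manifolds: topological structure, *Invent. Math.* 63 (1981) 129–157.

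[14] M. Gromov, Volume and bounded cohomology, *Publ. Math. Inst. Hautes Études Sci.* 56 (1982) 5–99.

[15] R. S. Gvalani and A. Schlichting, Barriers of the McKean–Vlasov energy via a mountain pass theorem in the space of probability measures, *J. Funct. Anal.* 279 (2020) 108720.

[16] A. Ioffe and E. Schwartzman, Metric critical point theory. I. Morse regularity and homotopic stability of a minimum, *J. Math. Pures Appl.* 75 (1996) 125–153.

[17] R. V. Kohn and P. Sternberg, Local minimisers and singular perturbations, *Proc. Roy. Soc. Edinburgh Sect. A* 111 (1989) 69–84.

[18] J. Lott and C. Villani, Ricci curvature for metric-measure spaces via optimal transport, *Ann. of Math.* 169 (2009) 903–991.

[19] J. Milnor, On the existence of a connection with curvature zero, *Comment. Math. Helv.* 32 (1958) 215–223.

[20] M. Muratori and G. Savaré, Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties, *J. Funct. Anal.* 278 (2020) 108347.

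[21] S. Ohta and K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, *Arch. Ration. Mech. Anal.* 204 (2012) 917–944.

[22] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.

[23] K.-T. Sturm, On the geometry of metric measure spaces. I, *Acta Math.* 196 (2006) 65–131.
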